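\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\KL}[2]{\mathcal{D}_{\mathrm{KL}}(#1\|#2)}

\title{Delayed online-to-PAC conversions without blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ab\'el\`es, Clerico and Neu that bounds the generalization error of a learning algorithm trained on mixing data by the regret of an online learner with delayed feedback. The known argument splits the sample into interleaved subsequences, bounds a moment generating function along each of them by induction, and recombines the results. We instead condition on the event that the bound fails. Pinsker's inequality then controls each round by a difference of two entropies, and these differences telescope. This gives the original bound for every sample size and every delay, with no parameter to tune.
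\end{abstract}

\section{Introduction}

A generalization bound limits how much worse a learned hypothesis can perform on fresh data than on its training set. The \emph{online-to-PAC conversion} of \citet{LN23} produces such bounds by writing the generalization error as the average regret of an online learner plus a remainder. For independent data, the remainder is an average of martingale differences, and it is small with high probability.

For time series the martingale structure is lost. The usual remedy is \emph{blocking}: one divides the sample into groups of well-separated points and treats each group as nearly independent. This idea goes back at least to \citet{H63} for $m$-dependent sums, and it was developed by \citet{Y94} for mixing processes and by \citet{J04} for dependency graphs. It underlies, for example, the generalization bounds of \citet{RSS10}. \citet{ACN25} brought it to the online-to-PAC framework by delaying the feedback of the online learner by $d$ rounds. Their main theorem bounds the remainder by $\phi_d+\sqrt{2d\log(1/\delta)/n}$ with probability at least $1-\delta$, where $\phi_d$ is a mixing coefficient. In contrast with the approaches of \citet{AD13} and \citet{CMS24}, it needs no stability of the online learner. Its extensions to graphs \citep{ACN24} and to linear bandits \citep{ACFN25} also rely on splitting the sample.

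In this note we prove the theorem without splitting the sample. We ask how far the mean of the remainder can move when we condition on an event of probability $p$. Such a conditioning supplies at most $\log(1/p)$ nats of information over the whole sample. Only the information that arrives during the latest $d$ steps can add bias to a given round, and each step belongs to at most $d$ such windows. This accounts for the term $d\log(1/p)$, and the proof is a direct transcription of this count. The tools are classical. Conditioning on the tail event is an idea of \citet{C84} and \citet{M86,M96}, and \citet{N13} bounded the variation of a martingale by combining Pinsker's inequality with a telescoping sum of entropies. Our contribution is the observation that this combination handles a delay with no extra work. Section~\ref{sec:conc} compares the arguments in more detail.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the theorem and its whole proof. The next two sections are supplements: Section~\ref{sec:more} draws two further bounds from the same computation, and Section~\ref{sec:dyn} treats hypotheses with memory.

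\medskip\noindent\textbf{Notation.} The set of probability distributions on $\W$ is $\Delta_\W$, the integral of $f$ under $P\in\Delta_\W$ is $\langle P,f\rangle$, and $\mathcal{D}_{\mathrm{KL}}$ is the relative entropy. A \emph{density} is a random variable $q\ge0$ with $\E[q]=1$. Logarithms are natural, and a product $q\log(\cdot)$ is zero wherever $q=0$.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{ACN25}. The sample $S_n=(Z_1,\dots,Z_n)$ comes from a stationary process on $\Z$ with marginal $\mu$. We set $\F_t=\sigma(Z_1,\dots,Z_t)$, which is the trivial $\sigma$-algebra for $t\le0$. Given a hypothesis class $\W$ and a measurable loss $\ell:\W\times\Z\to\mathbb{R}_+$, define the test error and the cost functions by
\[
\LL(w)=\int\ell(w,z)\,\dd\mu(z),\qquad c_t(w)=\ell(w,Z_t)-\LL(w).
\]
A learning algorithm $\A$ maps $S_n$ to a distribution $P_{W_n|S_n}\in\Delta_\W$. Its \emph{generalization error} is the test error minus the training error, averaged under this distribution:
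\[
\Gen(\A,S_n)=-\frac1n\sum_{t=1}^n\langle P_{W_n|S_n},c_t\rangle .
\]
The dependence in the data is controlled by a one-sided mixing condition.

\begin{assumption}\label{ass:mix}
There are numbers $\phi_1\ge\phi_2\ge\dots\ge0$ such that $\E[-c_t(w)\mid\F_{t-d}]\le\phi_d$ for all $w\in\W$ and all integers $t,d\ge1$.
\end{assumption}

We make explicit two conventions on which the original proof also relies. First, the costs satisfy $|c_t|\le1$, as is the case when $\ell$ takes values in $[0,1]$. Second, the expectation in Assumption~\ref{ass:mix} is taken under a conditional law of the data given $\F_{t-d}$, and almost surely the inequality holds for all $w$ at once. Appendix~\ref{app:conv} shows that the theorem fails if either convention is dropped.

Apart from Jensen's inequality, our only tool is Pinsker's inequality: any two densities $q$ and $r$ satisfy
\begin{equation}\label{eq:pinsker}
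\E|q-r|\le\sqrt{2\,\E[q\log(q/r)]}\,.
\end{equation}
Its short textbook proof is recalled in Appendix~\ref{app:pinsker}.

\section{Proving the generalization bound via conditioning}\label{sec:main}

We recall the reduction and state the theorem in Section~\ref{sec:game}, and give the proof in Section~\ref{sec:proof}.

\subsection{Online-to-PAC conversions with delay}\label{sec:game}

\begin{definition}[Delayed online learner]
An online learner with delay $d\ge1$ plays distributions $P_1,\dots,P_n\in\Delta_\W$, where $P_t$ is $\F_{t-d}$-measurable, and pays $\langle P_t,c_t\rangle$ in round $t$. Its regret against $P^*\in\Delta_\W$ is $\Regret_{d,n}(P^*)=\sum_{t=1}^n\langle P_t-P^*,c_t\rangle$.
\end{definition}

Put $X_t=-\langle P_t,c_t\rangle$ and $M_n=\frac1n\sum_{t=1}^nX_t$. Adding the average regret to $M_n$ cancels the terms that contain $P_t$, which gives the decomposition of \citet{LN23}:
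\begin{equation}\label{eq:dec}
\Gen(\A,S_n)=\frac{\Regret_{d,n}(P_{W_n|S_n})}{n}+M_n .
\end{equation}
The variable $X_t$ is $\F_t$-measurable and $|X_t|\le1$. Since $P_t$ is fixed given $\F_{t-d}$, integrating Assumption~\ref{ass:mix} against $P_t$ and applying Fubini's theorem yields
\begin{equation}\label{eq:lag}
\E[X_t\mid\F_{t-d}]\le\phi_d .
\end{equation}

\begin{theorem}[Bound in probability; \citealp{ACN25}]\label{thm:main}
Let Assumption~\ref{ass:mix} hold. Fix integers $n,d\ge1$, an online learner with delay $d$, and $\delta\in(0,1)$. With probability at least $1-\delta$, all algorithms $\A$ simultaneously satisfy
\[
\Gen(\A,S_n)\le\frac{\Regret_{d,n}(P_{W_n|S_n})}{n}+\phi_d+\sqrt{\frac{2d\log(1/\delta)}{n}}\,.
\]
In particular, the same holds with the regret replaced by any upper bound on it.
\end{theorem}

\subsection{Conditioning on the failure event}\label{sec:proof}

The theorem follows from a bound on the mean of $M_n$ over an arbitrary event.

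\begin{lemma}\label{lem:cond}
Every event $B$ of probability $p>0$ satisfies
\[
\E[M_n\mid B]\le\phi_d+\sqrt{\frac{2d\log(1/p)}{n}}\,.
\]
\end{lemma}

\begin{proof}
Let $q_t=\Pp(B\mid\F_t)/p$ and $h_t=\E[q_t\log q_t]$. Each $q_t$ is a density bounded by $1/p$, so $h_t\le\log(1/p)$, and $h_t=0$ for $t\le0$. Since $\E[q_t\mid\F_{t-d}]=q_{t-d}$, we have $\E[q_t\log(q_t/q_{t-d})]=h_t-h_{t-d}$.\footnote{All terms are finite: the same identity shows that $q_t=0$ almost surely on $\{q_{t-d}=0\}$, and that $\E[q_t|\log q_{t-d}|]=\E[q_{t-d}|\log q_{t-d}|]<\infty$.} Using first $|X_t|\le1$, and then \eqref{eq:lag} and \eqref{eq:pinsker}, we get
\begin{equation}\label{eq:round}
\E[X_t\mid B]=\E[q_tX_t]\le\E[q_{t-d}X_t]+\E|q_t-q_{t-d}|\le\phi_d+\sqrt{2(h_t-h_{t-d})}\,.
\end{equation}
The differences under the root telescope:
\begin{equation}\label{eq:tele}
\sum_{t=1}^n(h_t-h_{t-d})=h_{n-d+1}+\dots+h_n\le d\log(1/p).
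\end{equation}
Average \eqref{eq:round} over $t=1,\dots,n$ and use the concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $u=\phi_d+\sqrt{2d\log(1/\delta)/n}$ and $B=\{M_n>u\}$. If $\Pp(B)>\delta$, Lemma~\ref{lem:cond} gives $\E[M_n\mid B]\le u$, which is impossible because $M_n>u$ on $B$. Hence $\Pp(B)\le\delta$. Outside $B$, the identity \eqref{eq:dec} gives the bound for every $\A$.
\end{proof}

\section{Further generalization bounds for non-i.i.d.\ data}\label{sec:more}

The applications in Section~4 of \citet{ACN25} use Theorem~\ref{thm:main} only through its statement, so they need no change. Here we record two bounds that come from small variations of the proof.

\subsection{A smaller constant}

\begin{corollary}\label{cor:half}
If $\ell$ takes values in $[0,1]$, the last term in Theorem~\ref{thm:main} can be replaced by $\sqrt{d\log(1/\delta)/(2n)}$.
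\end{corollary}

\begin{proof}
The variable $m_t=\langle P_t,\LL\rangle-\frac12$ is $\F_{t-d}$-measurable, and $|X_t-m_t|\le\frac12$. Therefore
\[
\E[(q_t-q_{t-d})X_t]=\E[(q_t-q_{t-d})(X_t-m_t)]\le\tfrac12\,\E|q_t-q_{t-d}| .
\]
This halves the square root in \eqref{eq:round}, and the rest of the argument is unchanged.
\end{proof}

This is Hoeffding's constant, which blocking can also reach \citep[compare][]{ACN24}.

\subsection{A PAC-Bayesian bound}

To obtain a PAC-Bayesian bound, \citet{ACN25} split the sample a second time, running $d$ copies of exponential weights as in \citet{WO02}. This split can be avoided too. Consider any filtration $(\F_t)_{t\in\mathbb{Z}}$, any adapted variables $X_t\in[-1,1]$ satisfying \eqref{eq:lag}, and any bounded density $q$ in place of $\one_B/p$. With $q_t=\E[q\mid\F_t]$, Jensen's inequality gives $0\le h_t\le\E[q\log q]$. The sum in \eqref{eq:tele} is then at most $d\,\E[q\log q]$, and the proof of Lemma~\ref{lem:cond} gives
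\begin{equation}\label{eq:general}
\E\Big[q\cdot\frac1n\sum_{t=1}^nX_t\Big]\le\phi_d+\sqrt{\frac{2d\,\E[q\log q]}{n}}\,.
\end{equation}

\begin{corollary}\label{cor:pb}
Let Assumption~\ref{ass:mix} hold, and fix a prior $\pi\in\Delta_\W$, an integer $d\ge1$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all algorithms $\A$ simultaneously satisfy
\[
\Gen(\A,S_n)\le\frac{d\,\KL{P_{W_n|S_n}}{\pi}}{\eta n}+\frac\eta2+\phi_d+\sqrt{\frac{2d\log(1/\delta)}{n}}\,.
\]
\end{corollary}

\begin{proof}
Let $g=-\frac1n\sum_tc_t$ and $\lambda=\eta n/d$, and define $G\in\Delta_\W$ by $\dd G/\dd\pi\propto e^{\lambda g}$. The quantity $\lambda\langle P,g\rangle-\KL{P}{\pi}=\log\langle\pi,e^{\lambda g}\rangle-\KL{P}{G}$ is largest at $P=G$, so it suffices to treat the algorithm that outputs $G$. Suppose that the event $B$ on which this algorithm violates the bound has probability $p>\delta$, and put $K=\E[\KL{G}{\pi}\mid B]$.

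Draw $W\sim\pi$ independently of the data and adjoin it to every $\F_t$. Then $X_t=-c_t(W)$ satisfies \eqref{eq:lag}, and $q=\frac{\one_B}{p}\frac{\dd G}{\dd\pi}(W)$ is a bounded density with $\E[q\log q]=K+\log(1/p)$. By \eqref{eq:general},
\[
\E[\langle G,g\rangle\mid B]\le\phi_d+\sqrt{\frac{2dK}{n}}+\sqrt{\frac{2d\log(1/\delta)}{n}}\,.
\]
Since $\sqrt{2dK/n}\le dK/(\eta n)+\eta/2$, the bound holds on average over $B$, a contradiction.
\end{proof}

For $\phi_d=Ce^{-d/\tau}$, $n\ge2$ and $d=\lceil\tau\log n\rceil$, this recovers the bound in Section~4.3 of \citet{ACN25}.

\section{Generalization bounds for hypotheses with memory}\label{sec:dyn}

\citet[Section~5]{ACN25} also allow the loss to depend on the whole past. The costs are then $c_t(w)=\ell(w,Z_t,\dots,Z_1)-\widetilde{\LL}(w)$, where $\widetilde{\LL}(w)$ is the limit of the expected loss as the length of the history grows. The generalization error and the regret are defined from these costs as before.

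\begin{theorem}
Suppose that these costs satisfy $|c_t|\le1$ and Assumption~\ref{ass:mix}.\footnote{Assumption~2 of \citet{ACN25} is printed with $c_t$ in place of $-c_t$. We use the sign that extends their Assumption~1, which is also the one that they verify in their Appendix~A.3.} Then the conclusion of Theorem~\ref{thm:main} holds for them.
\end{theorem}

\begin{proof}
Besides these two hypotheses, Section~\ref{sec:main} uses only that $c_t$ is determined by $Z_1,\dots,Z_t$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have derived the delayed online-to-PAC bound from one inequality per round, \eqref{eq:round}, and one telescoping sum, \eqref{eq:tele}. We close by relating this to the nearest earlier arguments.

The proof of \citet[Appendix~A.2]{ACN25} also starts from \eqref{eq:dec} and \eqref{eq:lag}. It then groups the rounds by their residue modulo $d$, taking $n$ to be a multiple of $d$, and separates the groups by convexity of the log-moment generating function. Within each group it centers the last term, applies Hoeffding's lemma conditionally, and iterates. It ends with Chernoff's bound and an optimization of the exponent. In our proof, Pinsker's inequality takes the place of Hoeffding's lemma, to which it is dual \citep[Chapter~4]{BLM13}. Neither tool says anything about dependence. The saving is in the treatment of the dependence: the sum \eqref{eq:tele} replaces the partition, the induction and the recombination. There is also no centering and no exponent to choose.

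The closest computation that we know of is in Section~4.1 of \citet{N13}, which bounds $\sum_t\E|q_t-q_{t-1}|$ for a non-negative martingale, with a view to repeated games. Lemma~\ref{lem:cond} carries out that computation at lag $d$ for the conditional probabilities of the failure event, and the passage to a tail bound follows Marton's method \citep[see][Chapter~8]{BLM13}. The way in which the factor $d$ arises also has a precedent in the read-$k$ inequality of \citet{GLSS15}. They condition on a tail event and count overlaps with Shearer's lemma, for sums of functions of independent variables. Assumption~\ref{ass:mix} provides no such variables, but the time ordering lets a telescoping sum do the counting.

\appendix

\section{Omitted proofs}

\subsection{Proof of Pinsker's inequality}\label{app:pinsker}

Let $A=\{q>r\}$, $a=\E[q\one_A]$ and $b=\E[r\one_A]$, so that $\E|q-r|=2(a-b)$. Jensen's inequality on $A$ and on its complement, followed by $x(1-x)\le\frac14$, gives
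\[
\E\Big[q\log\frac qr\Big]\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_b^a\frac{a-x}{x(1-x)}\,\dd x\ge2(a-b)^2 .
\]
This is \eqref{eq:pinsker}.

\subsection{Necessity of the conventions in Section~\ref{sec:prelim}}\label{app:conv}

\emph{Bounded costs.} Take a single hypothesis, independent fair bits $Z_t$, the loss $\ell(w,z)=4z$, and $n=d=1$. The regret vanishes and we may take $\phi_1=0$. The generalization error equals $2$ with probability $1/2$, whereas the bound for $\delta=1/4$ would be $\sqrt{2\log4}<2$.

\medskip\noindent
\emph{A common null set.} Let every $Z_t$ equal the same uniform variable on $\W=\Z=[0,1]$, and let $\ell(w,z)=\one\{w\ne z\}$. For each fixed $w$ we have $c_t(w)=0$ almost surely. If the null set in Assumption~\ref{ass:mix} could depend on $w$, we could therefore take $\phi_1=0$. However, a learner with delay $1$ that plays the point mass at $Z_1$ from round $2$ onwards has $M_n=1-1/n$ almost surely. By \eqref{eq:dec}, the bound would fail for large $n$.

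\end{document}
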